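# A Short Proof of Equilibrium Uniqueness in Quantile Peer Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a one-paragraph proof that the quantile peer effect game of Houndetoungan (2025) has exactly one Nash equilibrium when the absolute peer effects sum to less than one. Along a straight line between two strategy profiles, the ranking of agents changes finitely often, and between changes the game is linear. The proof needs no lemma on order statistics and no case analysis. It covers all nine standard sample quantiles and, with no additional step, weighted quantiles whose value does not depend on how ties are ordered. This proviso cannot be dropped: with the interpolated weighted formula of the original paper, a four-agent game can have two equilibria or no pure equilibrium.

## 1 Introduction

In the linear-in-means model of social interactions (Manski, 1993; Bramoullé et al., 2009), uniqueness of equilibrium is immediate. An average with fixed weights moves no faster than its fastest component, so best responses contract when the peer effect is below one in absolute value. Houndetoungan (2025) lets agents respond to several quantiles of peer outcomes instead. His main theoretical result, Proposition 3.1, is that the equilibrium still exists and is unique. The difficulty is that the peers who determine a quantile differ from one profile to another. He handles it with a rank-matching lemma, proved by cases, and uses a second case analysis for weighted networks.

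In this paper, I avoid comparing differently ranked profiles altogether. I move from one profile to the other along a straight line and stop whenever two outcomes cross. Between stops, every quantile is an average with fixed weights, so the linear-in-means bound applies. Adding up the pieces gives the contraction, under the original condition and with the original constant.

The proof also settles the weighted case. It applies to the interpolated formula in Houndetoungan's Online Appendix D whenever that formula is unaffected by the order in which tied peers are listed. For some weights the order matters, and I show that his weighted result, Proposition D.1, is then false as stated. I also give an interpolated quantile for which the result holds on every weighted network.

This paper belongs to a recent literature on rank-based social norms. Herstad et al. (2026) obtain uniqueness by contraction in a model with one coefficient per rank. Wang et al. (2026, Section 4.1) treat a single quantile, starting from the statement that it is nonexpansive in the infinity norm. Tchuente (2026, Theorem 2) allows a general aggregator and takes its Lipschitz bound as a hypothesis. My comparison with these three papers concerns their main texts, as I have not seen their appendices.

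Two earlier arguments are closest to mine. The first is the shortest route I know for binary networks. Sorting preserves coordinatewise inequalities, by a counting argument (Dijkstra, EWD1258a). It also commutes with adding a constant, and maps with both properties are nonexpansive (Crandall and Tartar, 1980; see also Blackwell, 1965). That route is already brief, so on binary networks my saving over it is modest: one observation about lines replaces these three steps. However, it does not directly reach weighted formulas in which the selected ranks themselves vary with the profile, and my proof does. The second is the textbook proof that a continuous piecewise affine map is Lipschitz (Scholtes, 2012, Chapter 2). The device of cutting a segment into pieces comes from there. My contribution is to use it in place of both lemmas of the original paper, and to correct the weighted statement.

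Section 2 sets out the quantiles, Section 3 states the results, and Section 4 concludes. The appendices contain the quantile formulas and all proofs.

## 2 Quantiles of Peer Outcomes

There are $n$ agents with outcomes $\mathbf y=(y_1,\dots,y_n)'\in\mathbb R^n$. The network $\mathbf G=[g_{ij}]$ may be directed and has $g_{ij}\ge 0$ and $g_{ii}=0$. It is *binary* if every $g_{ij}\in\{0,1\}$. The peers of $i$ are the agents $j$ with $g_{ij}>0$, and an agent without peers is *isolated*. Let $\mathcal T\subset[0,1]$ be a finite set of quantile levels.

An ordering $\sigma$ of the agents *sorts* $\mathbf y$ if $y_{\sigma(1)}\le\dots\le y_{\sigma(n)}$. A sample quantile is computed by sorting the outcomes and then selecting one peer or interpolating between peers. For a non-isolated agent $i$, it therefore has the form

$$
q_{\tau,i}(\mathbf y)=\sum_{j:\,g_{ij}>0} w^{\sigma}_{\tau,i,j}\,y_j
\qquad\text{whenever $\sigma$ sorts $\mathbf y$.}
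\tag{2.1}
$$

The coefficients are nonnegative and sum to one over $j$. They may depend on $\tau$, $i$, $\mathbf G$, and $\sigma$, but not otherwise on $\mathbf y$. A profile with ties is sorted by several orderings, and (2.1) requires that they all give the same value.

Equation (2.1) is all that I use about quantiles. On binary networks, it holds by definition for each of the nine types of Hyndman and Fan (1996). It also holds for the usual weighted quantile (see Appendix A).

## 3 The Game and Its Equilibrium

Preferences are those of Houndetoungan (2025), who follows Boucher et al. (2024) in combining spillovers with conformity. A non-isolated agent chooses $y_i\in\mathbb R$ to maximize

$$
U_i(\mathbf y)=\alpha_i y_i-\frac12y_i^2
+\sum_{\tau\in\mathcal T}\theta_{\tau,1}\,q_{\tau,i}(\mathbf y)\,y_i
-\frac12\sum_{\tau\in\mathcal T}\theta_{\tau,2}\bigl(y_i-q_{\tau,i}(\mathbf y)\bigr)^2,
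\tag{3.1}
$$

where $\alpha_i,\theta_{\tau,1}\in\mathbb R$ and $\theta_{\tau,2}\ge0$. For an isolated agent, both sums are absent. Put

$$
\theta_2=\sum_{\tau\in\mathcal T}\theta_{\tau,2},\qquad
\lambda_\tau=\frac{\theta_{\tau,1}+\theta_{\tau,2}}{1+\theta_2},\qquad
\Lambda=\sum_{\tau\in\mathcal T}|\lambda_\tau|.
$$

Because $q_{\tau,i}$ does not involve $y_i$, utility is a strictly concave quadratic in $y_i$. Its maximizer is

$$
BR_i(\mathbf y)=\frac{\alpha_i}{1+\theta_2}+\sum_{\tau\in\mathcal T}\lambda_\tau\,q_{\tau,i}(\mathbf y),
\tag{3.2}
$$

or $BR_i(\mathbf y)=\alpha_i$ if $i$ is isolated. As in the original paper, equilibria are in pure strategies, so they are the fixed points of $BR=(BR_1,\dots,BR_n)'$.

**Proposition 3.1.** *Consider any binary or weighted network, with quantiles of the form (2.1) and utilities (3.1). If $\Lambda<1$, the game has exactly one Nash equilibrium, and iterated best responses converge to it from every starting profile.*

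The proof is in Appendix B. On binary networks, this is Houndetoungan's Proposition 3.1 for all nine quantile types, with no added assumption. On weighted networks, it gives his Proposition D.1 whenever his interpolated formula, restated as (A.2) below, does not depend on the ordering of ties. The next result shows that Proposition D.1 cannot hold without some such restriction.

**Proposition 3.2.** *Let quantiles be computed from (A.2), with any rule for ordering tied peers. There are weighted four-agent games with $\mathcal T=\{1/2\}$ and $\Lambda=1/2$ that have (i) two distinct equilibria, or (ii) no equilibrium.*

Appendix C constructs these games. The failure comes from the particular interpolation formula. With the alternative (A.3), Proposition 3.1 applies for all link weights.

## 4 Conclusion

The quantile game is linear as long as the ranking of agents stays fixed, and a straight path passes through finitely many rankings. Existence and uniqueness of equilibrium thus follow from the same bound as in the linear-in-means model. Link weights require no separate argument, provided that the quantile does not jump when two peers exchange places.

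# Appendices

## A Quantile Formulas

Fix an agent $i$ with $d\ge1$ peers and an ordering $\sigma$ that sorts $\mathbf y$. List the peers in that order as $j_1,\dots,j_d$, and let $G_k=g_{ij_1}+\dots+g_{ij_k}$, with $G_0=0$.

**Binary networks.** Each of the nine Hyndman–Fan types is defined as

$$
q_{\tau,i}(\mathbf y)=(1-\omega)\,y_{j_\pi}+\omega\,y_{j_{\pi+1}},
\tag{A.1}
$$

where the integer $\pi$ and the weight $\omega\in[0,1]$ depend only on $\tau$ and $d$. Ranks outside $\{1,\dots,d\}$ are replaced by the nearest endpoint. Reordering tied peers leaves the sorted values unchanged, so (2.1) holds.

**The usual weighted quantile.** Let $Q_{\tau,i}(\mathbf y)$ be the smallest peer outcome $v$ such that $\sum_{j:\,y_j\le v}g_{ij}\ge\tau G_d$. This definition makes no reference to $\sigma$. Its value is $y_{j_k}$ for the first $k\ge1$ with $G_k\ge\tau G_d$, so (2.1) holds.

**Houndetoungan's weighted interpolation.** For $\tau<1$, let $k$ be the largest index with $G_k\le\tau G_d$. His formula is (A.1) with

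$$
h=k+1-\tau+\frac{\tau G_d-G_k}{g_{ij_{k+1}}},\qquad \pi=\lfloor h\rfloor,\qquad \omega=h-\pi.
\tag{A.2}
$$

For $\tau=1$, take $h=d$. Given $\tau$ and the network, the position $h$ is determined by $\sigma$. Hence (2.1) holds exactly when the resulting value is unaffected by the ordering of ties.

**An interpolation valid for all weights.** Let $m=\min_k g_{ij_k}/G_d$, and set

$$
q_{\tau,i}(\mathbf y)=\frac1m\int_{\tau(1-m)}^{\tau(1-m)+m}Q_{u,i}(\mathbf y)\,du.
\tag{A.3}
$$

This is the construction of Akinshin (2023), except that he takes $m$ to be the sum of the squared weight shares. The range of integration does not depend on $\mathbf y$ or $\sigma$, so (A.3) inherits the form (2.1) from $Q_{u,i}$.

With equal weights, $m=1/d$ and $Q_{u,i}=y_{j_k}$ for $u\in((k-1)/d,\,k/d]$. Then (A.3) reduces to (A.1) with $\pi+\omega=1+\tau(d-1)$, which is the Type 7 quantile used in Houndetoungan's empirical work.

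## B Existence and Uniqueness

The only outside result needed is the contraction mapping theorem: a map of $\mathbb R^n$ into itself with Lipschitz constant below one in some norm has exactly one fixed point, to which its iterates converge from every starting point.

**Proof of Proposition 3.1.** Fix $\mathbf y,\tilde{\mathbf y}\in\mathbb R^n$, and let $\delta=\lVert\tilde{\mathbf y}-\mathbf y\rVert_\infty$ and $\mathbf y(t)=\mathbf y+t(\tilde{\mathbf y}-\mathbf y)$. The coordinates $y_j(t)$ are $n$ lines with slopes in $[-\delta,\delta]$. Cut $[0,1]$ at the finitely many points where two distinct lines meet. No lines cross inside a piece, so a single ordering sorts $\mathbf y(t)$ on the whole piece, endpoints included. By (2.1), each quantile is a fixed average of the lines on that piece. By (3.2), each $BR_i(\mathbf y(t))$ is therefore affine there, with slope at most $\sum_\tau|\lambda_\tau|\,\delta=\Lambda\delta$ in absolute value (the slope is zero if $i$ is isolated). The lengths of the pieces sum to one, so

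$$
\lVert BR(\tilde{\mathbf y})-BR(\mathbf y)\rVert_\infty\le\Lambda\,\lVert\tilde{\mathbf y}-\mathbf y\rVert_\infty .
$$

Since $\Lambda<1$, the contraction mapping theorem gives the result. ∎

## C Proof of Proposition 3.2

Take $\mathcal T=\{1/2\}$, $\theta_{1/2,1}=1/2$, and $\theta_{1/2,2}=0$, so that $\Lambda=1/2$. Agent 1 has peers 2, 3, and 4. The only peer of agent 2 is agent 1, and agents 3 and 4 are isolated. The types are $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(0,a,0,16)$, with $-1<a<0$.

Write $x=y_2$, and let $f(x)$ be the median among agent 1's peers when $(y_2,y_3,y_4)=(x,0,16)$. The equilibria are exactly the profiles $(f(x)/2,\,x,\,0,\,16)$ with

$$
x=a+f(x)/4.
\tag{C.1}
$$

Give one of agent 1's links weight 1 and the other two weight 2. In (A.2), $\tau G_3=5/2$, and $k=1$ for every ordering. Thus

$$
h=\frac32+\frac{5/2-g_{1j_1}}{g_{1j_2}},
$$

which equals $9/4$ when the peer of weight 1 is ranked lowest, and $2$ when that peer is in the middle.

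*Part (i).* Let $(g_{12},g_{13},g_{14})=(2,1,2)$. Then $f(x)=0$ for $x<0$, and $f(x)=3x/4+4$ for $0<x<16$. Both $x=a<0$ and $x=16(1+a)/13\in(0,16)$ solve (C.1). Neither solution involves tied peers.

*Part (ii).* Let $(g_{12},g_{13},g_{14})=(1,2,2)$. Then $f(x)=4$ for $x<0$, and $f(x)=x$ for $0<x<16$. No $x$ solves (C.1):

- If $x<0$, the equation gives $x=a+1>0$.
- If $x=0$, then $f(0)$ is $0$ or $4$, depending on how the tie is ordered. This requires $a=0$ or $a=-1$.
- If $0<x<16$, the equation gives $x=4a/3<0$.
- If $x\ge16$, then $f(x)\le x$, so $a+f(x)/4<x$. ∎

In both examples $f$ jumps at zero, which also contradicts the nonexpansiveness claimed in Houndetoungan's Lemma D.1. More generally, suppose that two orderings sort the same profile but give different values in (A.2). Approaching that profile through tie-free profiles sorted by each ordering yields two different limits, so the quantile is discontinuous. Proposition 3.1 therefore covers every network and set of levels for which the conclusion of Lemma D.1 is true.

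## References

Akinshin, A. (2023): "Weighted Quantile Estimators," arXiv:2304.07265.

Blackwell, D. (1965): "Discounted Dynamic Programming," *Annals of Mathematical Statistics*, 36, 226–235.

Boucher, V., M. Rendall, P. Ushchev, and Y. Zenou (2024): "Toward a General Theory of Peer Effects," *Econometrica*, 92, 543–565.

Bramoullé, Y., H. Djebbari, and B. Fortin (2009): "Identification of Peer Effects through Social Networks," *Journal of Econometrics*, 150, 41–55.

Crandall, M. G., and L. Tartar (1980): "Some Relations between Nonexpansive and Order Preserving Mappings," *Proceedings of the American Mathematical Society*, 78, 385–390.

Dijkstra, E. W. (EWD1258a): "The Ladder Theorem," E. W. Dijkstra Archive, University of Texas at Austin.

Herstad, E. I., A. Houndetoungan, and M. Shin (2026): "Identification of Heterogeneous Peer Effects," arXiv:2410.14317, version of November 2026.

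Houndetoungan, A. (2025): "Quantile Peer Effect Models," arXiv:2506.12920.

Hyndman, R. J., and Y. Fan (1996): "Sample Quantiles in Statistical Packages," *The American Statistician*, 50, 361–365.

Manski, C. F. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60, 531–542.

Scholtes, S. (2012): *Introduction to Piecewise Differentiable Equations*, Springer.

Tchuente, G. (2026): "Who Matters to Whom? Identifying Peer Effects with Propagation Geometry," arXiv:2602.23594.

Wang, L., D. Huang, W. Lan, and C.-L. Tsai (2026): "Quantile Social Autoregressive Model," arXiv:2610.00933.
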